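# Fixed-Time Stabilization with a Linear Disturbance Gain by Continuous Static Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural specification in robust fixed-time control is that, after a deadline independent of the initial state, the error is at most a constant multiple of the disturbance amplitude. This article asks whether continuous static state feedback can meet it for a controllable linear plant disturbed in every state equation. When the controllability index is at least three, no continuous feedback certified by the usual fixed-time Lyapunov inequality, or by homogeneity of nonzero degree, can do so. Each such feedback is also destabilized by arbitrarily small time-varying errors in the state matrix. Nevertheless, the answer is affirmative for every controllable plant and every deadline, provided the state is measured exactly. We construct a feedback from an exponentially weighted fuel cost, under which the state is bounded linearly by the disturbance on a sliding window. For a chain of $n\ge3$ integrators and a deadline $T\le5n$, its gain and the least gain of any controller both have the form $(cn/T)^{n-2}$, with $c$ between universal constants. The feedback also yields a model reference adaptive controller meeting the specification, under the matching condition, a known input vector, and interval excitation of the filtered state at a known level.

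## 1 Introduction

Fixed-time (FxT) stability [2] strengthens finite-time stability [3] by bounding the settling time uniformly in the initial state. Under a persistent disturbance, one asks instead that a neighborhood of the origin be reached in fixed time. In their work on FxT model reference adaptive control (MRAC), Paul, Nath, Kar, Efimov and Ushirobira [1] formulate a quantitative version of this goal: the neighborhood should scale in proportion to the disturbance amplitude. Their disturbance is not required to enter through the input channel. Their controller identifies the plant and then applies a static homogeneous feedback to the tracking error. Their tracking theorem asserts boundedness under a state-dependent restriction on the disturbance, and so does not settle the proportionality.

Proportionality is automatic for stable linear systems, and it is what linear small-gain arguments require. It is not provided by the existing theory of static FxT feedback. Designs based on homogeneity [4–6] or on Lyapunov inequalities [2] are known, under suitable conditions, to be input-to-state stable (ISS) with nonlinear gains [5, 7, 8]. This includes the design of Chitour, Ushirobira and Bouhemou [9] for unmatched disturbances. Zhang, Moreno and Reger [10] observed that classical $L^p$ gains are not well defined for general homogeneous systems, and replaced the signal norms with homogeneous ones. The prescribed-time feedback of Polyakov and Krstic [11] uses the initial state as a parameter. Controllers with a clock and memory, such as sampled deadbeat or delayed feedback [12, 13], can be linear and still settle exactly. This leaves the question of whether a continuous, time-invariant, memoryless feedback can combine exact FxT convergence with a linear gain.

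In this article, we show that it can, and that in general it must lie outside the usual design classes. The main contributions are the following.

- For controllability index at least three, a continuous feedback whose convergence becomes arbitrarily fast near the origin, or near infinity, has no linear gain. It also has no stability margin against time-varying errors in the state matrix (Theorem 1).
- Every controllable linear plant admits, for every deadline, a continuous static feedback that settles exactly and has a linear gain. The closed loop is also globally exponentially stable, with a positive stability margin (Theorem 2).
- For a single-input plant with known input vector and matched unknown parameters, the objective of [1] is attained if the filtered state is interval exciting at a known level (Theorem 3).
- For controllability index $\mu\ge3$, the least gain compatible with a deadline $T$ has order $T^{2-\mu}$ as $T\to0$, even among controllers with memory. Continuous static feedback attains this order (Theorem 4).

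The construction draws on several known ideas. Fuel costs produce impulsive or sparse controls [14–16]. In discrete time, Oishi, Iwata and Nagahara [17] reduce infinite-horizon sparse control to a finite horizon. Gugat, Schuster and Zuazua [18] obtain exact finite-time arrival from nonsmooth penalties, with thresholds that depend on the initial state. Weng, Chitour and Mason [19] derive finite-time stabilizers from optimal control in a homogeneous setting. Convex duality is used for stabilization by Goebel [20], and exponentially weighted Gramians by Komornik [21]. The step we add is to use a cost whose marginal price is bounded both above and away from zero. An exact-penalty argument then applies to the disturbed closed loop, uniformly in the initial state. To our knowledge, neither the resulting feedback nor the general obstruction has appeared before.

Section 2 states the problem. Section 3 presents the obstruction and the feedback, and Section 4 applies the feedback to MRAC. Section 5 compares its gain with the best possible one, and Section 6 concludes. The theorems are proved in the Appendix.

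*Notation:* The Euclidean, maximum and sum norms are $\|\cdot\|$, $|\cdot|$ and $|\cdot|_1$. For a signal $d$ and an interval $I$, let $|d|_I=\operatorname{ess\,sup}_{t\in I}|d(t)|$. We write $\lceil s\rfloor^a=|s|^a\operatorname{sgn}(s)$, and $B^\dagger=B^\top/\|B\|^2$ for a nonzero column $B$. Euler's number is $\mathrm e$.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

Solutions are understood in the sense of Carathéodory. Uniqueness is not assumed, and every stability estimate is asserted for all solutions. Consider $\dot x=f(x)$, with $f$ continuous and $f(0)=0$.

**Definition 1.** The system is *accelerating at the origin* if, for every $\tau>0$, there is $R>0$ such that no solution stays in $\{0<|x|\le R\}$ throughout a time interval of length $\tau$. It is *accelerating at infinity* if the same holds with the set $\{|x|\ge R\}$.

**Lemma 1.** Let $W$ be continuous and positive definite, and suppose that $\dot W\le-aW^l$ along solutions, with $a>0$. If $0<l<1$, the system is accelerating at the origin. If $l>1$ and $W$ is radially unbounded, it is accelerating at infinity.

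*Proof.* If $l<1$, a solution reaches zero within time $W(x(0))^{1-l}/(a(1-l))$, which tends to zero with $x(0)$. If $l>1$, every solution satisfies $W(x(\tau))\le(a(l-1)\tau)^{-1/(l-1)}$. ∎

The standard FxT inequality $\dot W\le-aW^{l_1}-bW^{l_2}$, with $0<l_1<1<l_2$ [2], therefore implies acceleration. So does homogeneity. A continuous, asymptotically stable vector field that is homogeneous of degree $\nu\ne0$ under a linear dilation admits a radially unbounded $W$ as in Lemma 1, with $l-1$ of the sign of $\nu$ [4, 6].

### 2.2 Problem Formulation

Consider the plant

$$\dot x=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

where $x$ is measured exactly and $d$ is measurable and locally essentially bounded. The pair $(A,B)$ is controllable. Its controllability index $\mu$ is the least integer for which $[B\ AB\ \cdots\ A^{\mu-1}B]$ has rank $n$. For a single input, $\mu=n$. The matrix $A$ is known, except in Section 4.

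**Definition 2.** A closed loop is *$(T,\gamma)$-settling* if, for every initial state and disturbance, solutions exist for all $t\ge0$ and satisfy

$$|x(t)|\le\gamma\,|d|_{[t-T,t]},\qquad t\ge T. \tag{2}$$

For $d\equiv0$, this gives exact convergence by time $T$. For static feedback, time invariance shows that (2) is equivalent to $|x(t)|\le\gamma|d|_{[0,t]}$ for all $t\ge T$ and all initial states. The problem is to achieve (2), together with stability, by a continuous feedback $u=k(x)$.

## 3 Fixed-Time Stabilization with a Linear Gain

### 3.1 Limitation of accelerating feedback

**Theorem 1.** Let $\mu\ge3$, and let $k$ be continuous with $k(0)=0$. Suppose that $\dot x=Ax+Bk(x)$ is accelerating at the origin or at infinity.

1. There is no finite $\gamma$ such that all solutions of (1) with $u=k(x)$ and $x(0)=0$ satisfy $|x(t)|\le\gamma|d|_{[0,t]}$. In particular, the closed loop is not $(T,\gamma)$-settling for any $T$ and $\gamma$.
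2. There is a rank-one matrix $E$, depending only on $(A,B)$, with the following property. For any $\delta>0$, consider the family
$$\dot x=(A+\eta(t)E)x+Bk(x),\qquad \eta\text{ measurable},\quad|\eta(t)|\le\delta. \tag{3}$$
Under acceleration at the origin, some fixed ball around the origin is left by solutions of (3) that start arbitrarily close to the origin. Under acceleration at infinity, (3) has an unbounded solution.

By Lemma 1, the theorem applies to the usual FxT designs. It also applies to stabilizing homogeneous error feedback of positive degree, the type used in [1], even when the plant parameters are known exactly. It does not apply to second-order plants, such as the one simulated there.

For $\mu\ge3$, a feedback satisfying (2) must thus have settling times that do not tend to zero with the initial state. Discontinuity of the settling time at the origin is known to be possible [3]. Here it is a design requirement.

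### 3.2 The feedback

Fix the deadline $T>0$. For $\lambda>0$ such that $F=-(A+\lambda I)$ is Hurwitz, define

$$b(t)=\mathrm e^{Ft}B,\qquad N(p)=\sup_{t\ge0}\|b(t)^\top p\|,\qquad \|x\|_\lambda=\max_{N(p)\le1}p^\top x .$$

By controllability, $N$ is a norm, and $\|\cdot\|_\lambda$ is its dual. The induced matrix norm is also denoted by $\|\cdot\|_\lambda$. The only design condition is

$$N(\mathrm e^{F^\top T}p)\le\tfrac14N(p)\qquad\text{for all }p\in\mathbb R^n. \tag{4}$$

**Lemma 2.** Condition (4) holds for all sufficiently large $\lambda$.

*Proof.* For $\lambda>\|A\|$, the left side is at most $\|B\|\mathrm e^{-(\lambda-\|A\|)T}\|p\|$. By controllability,

$$N(p)\ge \mathrm e^{-\lambda T/2}\max_{0\le t\le T/2}\|B^\top \mathrm e^{-A^\top t}p\|\ge C\mathrm e^{-\lambda T/2}\|p\|,$$

where $C>0$ does not depend on $\lambda$. The ratio of these bounds tends to zero as $\lambda\to\infty$. ∎

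For $w\in\mathbb R^m$ with $\|w\|<2$, set

$$\Psi(w)=\int_0^{\|w\|}\left(\frac{\max\{\theta-1,0\}}{2-\theta}\right)^2d\theta,\qquad \psi=\nabla\Psi .$$

Thus $\psi$ has a dead zone $\|w\|\le1$ and a barrier at $\|w\|=2$. On $\Omega=\{p:N(p)<2\}$, define

$$J(p)=\int_0^T\mathrm e^{\lambda t}\,\Psi(b(t)^\top p)\,dt .$$

The proposed feedback is $k(0)=0$ and, for $x\ne0$,

$$k(x)=-\psi(B^\top p(x)),\qquad p(x)=\arg\max_{p\in\Omega}\,\{p^\top x-J(p)\}. \tag{5}$$

Its evaluation requires solving one convex problem in $n$ variables.

**Theorem 2.** Let $(A,B)$ be controllable, let $F$ be Hurwitz, and let (4) hold. Then (5) is well defined, continuous on $\mathbb R^n$, and continuously differentiable away from the origin. Every solution of (1) with $u=k(x)$ is forward complete, and the following hold.

1. For $t\ge0$,
$$\|x(t)\|_\lambda+\int_0^t\mathrm e^{-\lambda(t-\theta)}\|u(\theta)\|\,d\theta\le2\mathrm e^{-\lambda t}\|x(0)\|_\lambda+2\int_0^t\mathrm e^{-\lambda(t-\theta)}\|d(\theta)\|_\lambda\,d\theta. \tag{6}$$
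2. For $t\ge T$, regardless of the initial state,
$$\|x(t)\|_\lambda\le8\int_{t-T}^t\mathrm e^{-\lambda(t-\theta)}\|d(\theta)\|_\lambda\,d\theta. \tag{7}$$
3. If $d\equiv0$ and $A$ is replaced by $A+\Delta(t)$, with $\Delta$ measurable and $\|\Delta(t)\|_\lambda\le\delta<\lambda/2$, then $\|x(t)\|_\lambda\le2\mathrm e^{-(\lambda-2\delta)t}\|x(0)\|_\lambda$.

By equivalence of norms, (7) gives (2). By Young's convolution inequality, (6) gives a finite $L^p$ gain from $d$ to $x$ for every $p\in[1,\infty]$.

The law (5) is motivated by the cost $\int_0^\infty\mathrm e^{\lambda t}L(u)\,dt$, where $L$ is the convex conjugate of $\Psi$. This function satisfies $\|u\|\le L(u)\le2\|u\|$. Under (4), cancelling a residual state after time $T$ costs more than cancelling it beforehand, whatever its size. A residual state can therefore only be caused by the disturbance.

## 4 Tracking Error Convergence

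We now return to the setting of [1]. Let $m=1$, with $B$ known and $A$ unknown. The reference model is

$$\dot x_m=A_mx_m+Br,$$

where $A_m$ is Hurwitz and $r$ is bounded and continuous. Write $e=x-x_m$, and let $\bar d=\operatorname{ess\,sup}_{t\ge0}\|d(t)\|$ be finite. The controller does not use $\bar d$.

**Assumption 1.** There is $\overline K\in\mathbb R^n$ such that $A+B\overline K^\top=A_m$.

The estimator uses integrated regressors, as in [24, 25]. Choose $T_e,\gamma_e>0$, and define

$$\dot h=-h+x,\qquad \dot\zeta=-g+B^\dagger A_mx+u,\qquad g=\zeta-B^\dagger x,$$

with $h(0)=0$ and $\zeta(0)=B^\dagger x(0)$. Set

$$M(t)=\int_0^{\min\{t,T_e\}}hh^\top d\theta,\qquad H(t)=\int_0^{\min\{t,T_e\}}hg\,d\theta,$$

$$K=(M+\epsilon I)^{-1}H,\qquad \epsilon=\max\{\gamma_e-\lambda_{\min}(M),0\}.$$

**Assumption 2.** The filtered state is interval exciting at level $\gamma_e$, that is, $M(T_e)\ge\gamma_eI$.

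This condition is imposed on $h$, whereas [1] imposes it on the unfiltered regressor. It is a hypothesis on the closed-loop trajectory, and it can be checked online.

The pair $(A_m,B)$ is controllable by Assumption 1. Let $k$ be the feedback (5) for this pair, and fix $\alpha\in(0,1)$. The control law combines $k$ with an integral sliding variable [22] and nonlinear damping [23]:

$$\begin{aligned}
&\dot\xi=B^\dagger A_me+k(z),\qquad s=B^\dagger e-\xi,\qquad z=e-Bs,\\
&u=K^\top x+r+k(z)-(1+\|x\|)s-\frac{\pi}{2\alpha T}\left(\lceil s\rfloor^{1-\alpha}+\lceil s\rfloor^{1+\alpha}\right).
\end{aligned}\tag{8}$$

**Theorem 3.** Under Assumption 1, all closed-loop solutions are forward complete and bounded. Along any solution that also satisfies Assumption 2,

$$\|K(t)-\overline K\|\le\sqrt{T_e/\gamma_e}\;\frac{\bar d}{\|B\|},\qquad t\ge T_e,$$

$$\|e(t)\|\le C\left(1+\sqrt{T_e/\gamma_e}\right)\bar d,\qquad t\ge T_e+2T.$$

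The constant $C$ depends only on $A_m$, $B$, $T$ and $\lambda$. It is independent of $A$, $r$, $x(0)$, $x_m(0)$ and $\xi(0)$.

In particular, identification and tracking are exact after these deadlines when $d\equiv0$.

## 5 Comparison with the Best Possible Gain

We assess (5) against all controllers, including dynamic and time-varying ones. The benchmark is the integrator chain

$$\dot x_i=x_{i+1}+d_i\quad(i<n),\qquad \dot x_n=u+d_n. \tag{9}$$

**Theorem 4.** Let $n\ge3$ and $0<T\le5n$. Any controller that makes (9) $(T,\gamma)$-settling has

$$\gamma\ge\left(\frac{n-2}{\mathrm eT}\right)^{n-2}.$$

The feedback (5) with $\lambda=5n/T$ makes (9) $(T,\gamma)$-settling with

$$\gamma=64\left(\frac{40n}{T}\right)^{n-2}.$$

For any fixed controllable pair with $\mu\ge3$, the infimal gain is $\Theta(T^{2-\mu})$ as $T\to0$, and continuous static feedback attains this order.

Both bounds for (9) lie between $(n/(3\mathrm eT))^{n-2}$ and $(2560\,n/T)^{n-2}$. In this range of deadlines, memory and time variation can therefore improve only the universal constant multiplying $n/T$. The constants have not been optimized.

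## 6 Conclusion

Exact fixed-time convergence and a linear disturbance gain can be obtained together by continuous static feedback, for every controllable linear plant. From controllability index three onward, this requires leaving the classes described by the usual Lyapunov inequality and by homogeneity of nonzero degree. The proposed feedback also provides proportional error bounds in MRAC under matching and interval excitation.

The feedback is defined implicitly, and our linear bound on the input concerns its integral rather than its amplitude. Measurement noise is not covered. Whether static feedback can provide a fixed-time linear gain from measurement noise is left open.

## Appendix

### A. Proof of Theorem 1

**Coordinates.** Put $q=\mu-2\ge1$. By the definition of $\mu$, there is a row vector $c$ with $|c|_1=1$ such that

$$cA^jB=0\quad(0\le j\le q),\qquad cA^{q+1}B\ne0.$$

The rows $c,cA,\dots,cA^{q+1}$ are independent, as is seen by multiplying a linear relation successively by $B,AB,\dots$. Choose $v$ with $cv=1$ and $cA^jv=0$ for $1\le j\le q$.

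Set $y_j=cA^{j-1}x$, so that $|y_1|\le|x|$. For a disturbance $d=d_0(t)v$ and any input,

$$\dot y_1=y_2+d_0,\qquad \dot y_j=y_{j+1}\quad(2\le j\le q+1). \tag{10}$$

**Part 1.** Suppose that the bound holds for some $\gamma$. Start from $x(0)=0$, and take $d_0=\varepsilon>0$ on $[0,\tau]$ and $d_0=0$ afterwards. The solution is complete, since $|x|\le\gamma|v|\varepsilon$.

With $\kappa=|cA^{q+1}|_1|v|$, we have $|y_{q+2}|\le\kappa\gamma\varepsilon$. Integrating (10) gives

$$y_1(t)\ge\varepsilon\left(\tau-\kappa\gamma\frac{t^{q+1}}{(q+1)!}\right),\qquad t\ge\tau. \tag{11}$$

Since $q\ge1$, we can fix $\tau>0$, independently of $\varepsilon$, with $\kappa\gamma(2\tau)^{q+1}/(q+1)!\le\tau/2$. On $[\tau,2\tau]$ the solution is undisturbed and satisfies

$$\varepsilon\tau/2\le|x(t)|\le\gamma|v|\varepsilon.$$

Letting $\varepsilon\to0$ contradicts acceleration at the origin. Letting $\varepsilon\to\infty$ contradicts acceleration at infinity.

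A $(T,\gamma)$-settling closed loop would satisfy the bound just excluded. Indeed, any solution starting from zero can be preceded by the undisturbed zero solution on an interval of length $T$.

**Part 2.** Let $E=vcA^2$. By (10), solutions of (3) satisfy

$$\dot y_1=y_2+\eta y_3,\qquad \dot y_2=y_3.$$

Take $\tau=\delta/16$, and let $R$ be given by Definition 1. We construct $\eta$ together with the solution. If the solution blows up at any stage, the claim is proved. In the case of acceleration at the origin, it is also proved if the solution leaves $\{|x|\le R\}$. Assume below that these events do not occur.

Suppose that $a=|y_1(t_0)|>0$. In the case of acceleration at infinity, suppose also that $a\ge2R$. We show that $|y_1|$ can be doubled.

First apply $\eta=0$. By acceleration, $|y_1|>a/2$ cannot hold throughout $[t_0,t_0+\tau]$. The mean value theorem gives a time $t_1$ in this interval with

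$$\beta:=|y_2(t_1)|\ge\frac a{2\tau}=\frac{8a}\delta.$$

From $t_1$ onward, apply $\eta=\delta\varsigma\operatorname{sgn}(y_3)$, where $\varsigma=\operatorname{sgn}y_2(t_1)$. The product $\eta y_3$ is continuous in $x$, so a solution exists. Stop at the first time $t_2$ at which $|y_2|=\beta/2$ or $t_2=t_1+\delta$. On $[t_1,t_2]$,

$$\varsigma\dot y_1=|y_2|+\delta|\dot y_2|.$$

Under either stopping condition, the integral of the right side is at least $\delta\beta/2\ge4a$. Hence $|y_1|\ge2a$ at $t_1$ or at $t_2$.

Restart the construction from that time and repeat. Under acceleration at infinity, this produces an unbounded solution. Under acceleration at the origin, it forces an exit from $\{|x|\le R\}$ from every initial state with $y_1\ne0$. ∎

### B. Proof of Theorem 2

**Step 1: the feedback is well defined.** The function $\Psi$ is convex, nonnegative and $C^2$. It vanishes exactly on $\|w\|\le1$, and its Hessian is positive definite for $1<\|w\|<2$. Also, $\Psi(w)\sim(2-\|w\|)^{-1}$ as $\|w\|\to2$.

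The definition of $N$ gives $N(\mathrm e^{F^\top t}p)\le N(p)$ for $t\ge0$. By (4),

$$\|b(t)^\top p\|\le N(p)/4,\qquad t\ge T.$$

For $p\in\Omega$, the integral defining $J$ can therefore be extended to $[0,\infty)$ without changing its value. The function $J$ is convex, nonnegative and $C^2$ on $\Omega$, and it vanishes exactly on $\{N\le1\}$.

If $1<N(p)<2$, then $\|b(t)^\top p\|>1$ on some subinterval of $[0,T]$. Controllability then gives

$$\nabla^2J(p)=\int_0^T\mathrm e^{\lambda t}\,b(t)\,\nabla^2\Psi(b(t)^\top p)\,b(t)^\top dt>0 .$$

If $N(\bar p)=2$, then $\|b(t_*)^\top\bar p\|=2$ for some $t_*\in[0,T]$. Thus $2-\|b(t)^\top\bar p\|\le C|t-t_*|$ on $[0,T]$, for some $C$. Since $1/|t-t_*|$ is not integrable, Fatou's lemma shows that $J(p)\to\infty$ as $p\to\bar p$ within $\Omega$.

Consequently, the maximum

$$V(x)=\max_{p\in\Omega}\{p^\top x-J(p)\}$$

is attained, and every maximizer satisfies $\nabla J(p)=x$. For $x\ne0$, this forces $N(p)>1$, where the Hessian is positive definite. The set of maximizers is convex and its points are isolated, so the maximizer is unique. By the inverse function theorem, $p(\cdot)$ and $k$ are $C^1$ away from zero, and $\nabla V(x)=p(x)$ there.

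Since $J\ge0$ on $\Omega$ and $J=0$ on $\{N\le1\}$,

$$\|x\|_\lambda\le V(x)\le2\|x\|_\lambda. \tag{12}$$

The function $V$ is Lipschitz, being a supremum of affine functions with bounded slopes.

Finally, $V\ge0$ gives $J(p(x))\le2\|x\|_\lambda$. Every limit point $\bar p$ of $p(x)$ as $x\to0$ therefore lies in $\Omega$ and has $J(\bar p)=0$. Hence $\|B^\top\bar p\|\le1$ and $\psi(B^\top\bar p)=0$. This proves continuity of $k$ at the origin.

**Step 2: dissipation.** Define

$$L(u)=\sup_{\|w\|<2}\{w^\top u-\Psi(w)\}.$$

This function is even, and it satisfies $L(u)\ge\|u\|$ and $L(\psi(w))=w^\top\psi(w)-\Psi(w)$.

For $p\in\Omega$ and $\theta\ge0$,

$$J(\mathrm e^{F^\top\theta}p)=\mathrm e^{-\lambda\theta}\int_\theta^\infty\mathrm e^{\lambda t}\Psi(b(t)^\top p)\,dt .$$

Differentiate at $\theta=0^+$, with $p=p(x)$ and $x\ne0$. Since $\nabla J(p)=x$, we obtain

$$p^\top Fx=-\lambda J(p)-\Psi(B^\top p).$$

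Substituting $A=-F-\lambda I$ gives $p^\top Ax=-\lambda V(x)+\Psi(B^\top p)$. Therefore

$$\nabla V(x)^\top(Ax+Bk(x))=-\lambda V(x)-L(k(x)).$$

Along any closed-loop solution, $V(x(t))$ is locally absolutely continuous, and

$$\dot V\le-\lambda V-L(u)+2\|d\|_\lambda\qquad\text{a.e.} \tag{13}$$

This includes the times when $x=0$. At those times $V=L(u)=0$, and $\dot V=0$ wherever the derivative exists, because $V$ is at its minimum.

Together with (12), inequality (13) gives forward completeness. Integration yields

$$\mathrm e^{\lambda t}V(x(t))+\int_0^t\mathrm e^{\lambda\theta}L(u)\,d\theta\le V(x(0))+2\int_0^t\mathrm e^{\lambda\theta}\|d\|_\lambda\,d\theta, \tag{14}$$

which proves (6). Taking $d=\Delta(t)x$ in (13) gives $\dot V\le-(\lambda-2\delta)V$, which proves Part 3.

**Step 3: elimination of the initial state.** Variation of constants gives

$$x(0)=\mathrm e^{\lambda T}\mathrm e^{FT}x(T)-\int_0^T\mathrm e^{\lambda\theta}\left(b(\theta)u+\mathrm e^{F\theta}d\right)d\theta .$$

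For any $p\in\Omega$, the three terms satisfy

$$\begin{aligned}
p^\top\mathrm e^{FT}x(T)&\le\tfrac12\|x(T)\|_\lambda,\\
-p^\top b(\theta)u&\le\Psi(b(\theta)^\top p)+L(u),\\
-p^\top\mathrm e^{F\theta}d&\le2\|d\|_\lambda.
\end{aligned}$$

These follow, respectively, from (4), the definition and evenness of $L$, and $N(\mathrm e^{F^\top\theta}p)<2$.

Insert these bounds into $p^\top x(0)$, subtract $J(p)$, and maximize over $p$. This gives

$$V(x(0))\le\tfrac12\mathrm e^{\lambda T}\|x(T)\|_\lambda+\int_0^T\mathrm e^{\lambda\theta}\left(L(u)+2\|d\|_\lambda\right)d\theta. \tag{15}$$

Add (15) to (14) at $t=T$. Both $V(x(0))$ and the input integral cancel. By (12),

$$\tfrac12\mathrm e^{\lambda T}\|x(T)\|_\lambda\le4\int_0^T\mathrm e^{\lambda\theta}\|d\|_\lambda\,d\theta .$$

Time invariance now gives (7). ∎

### C. Proof of Theorem 3

We first work on the maximal interval of existence. Write $\widetilde K=K-\overline K$.

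**Estimation error.** The filters satisfy $\dot g=-g+\overline K^\top x-B^\dagger d$ and $g(0)=0$. Hence $g=\overline K^\top h-d_f$, where

$$\dot d_f=-d_f+B^\dagger d,\qquad d_f(0)=0,\qquad |d_f|\le\bar d/\|B\|.$$

With $S=M+\epsilon I\ge\gamma_eI$,

$$\widetilde K=-\epsilon S^{-1}\overline K-S^{-1}\int_0^{\min\{t,T_e\}}h\,d_f\,d\theta .$$

The first term has norm at most $\|\overline K\|$. Under Assumption 2, it vanishes for $t\ge T_e$.

For a unit vector $a$, the Cauchy–Schwarz inequality bounds the component of the second term along $a$ by

$$\left(a^\top S^{-1}MS^{-1}a\right)^{1/2}\sqrt{T_e}\,\frac{\bar d}{\|B\|}\le\sqrt{T_e/\gamma_e}\;\frac{\bar d}{\|B\|}.$$

Thus $\widetilde K$ is always bounded, and the stated parameter estimate holds.

**Error dynamics.** Substitution of (8) gives

$$\dot s=-(1+\|x\|)s-\frac\pi{2\alpha T}\left(\lceil s\rfloor^{1-\alpha}+\lceil s\rfloor^{1+\alpha}\right)+\widetilde K^\top x+B^\dagger d, \tag{16}$$

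$$\dot z=A_mz+Bk(z)+A_mBs+(I-BB^\dagger)d. \tag{17}$$

Suppose that $\omega\ge\max\{\|\widetilde K\|,|B^\dagger d|\}$ almost everywhere on $t\ge t_0$. The last two terms of (16) then have total magnitude at most $\omega(1+\|x\|)$. Whenever $|s|>\omega$, it follows that

$$\frac d{dt}\arctan|s|^\alpha\le-\frac\pi{2T}.$$

Therefore $|s(t)|\le\max\{|s(t_0)|,\omega\}$ for $t\ge t_0$, and $|s(t)|\le\omega$ for $t\ge t_0+T$.

Taking $t_0=0$ shows that $s$ is bounded. Estimate (6), applied to (17), then bounds $z$. Hence $e=z+Bs$, $x$, $\xi$, $u$ and all estimator states are bounded, and the solution is complete.

Under Assumption 2, take $t_0=T_e$ and $\omega=(1+\sqrt{T_e/\gamma_e})\bar d/\|B\|$. For $t\ge T_e+T$, we have $|s|\le\omega$, and the disturbance in (17) has norm at most $\|A_mB\|\omega+\bar d$. By (7), $\|z(t)\|$ is bounded by a constant multiple of this quantity for $t\ge T_e+2T$. The tracking estimate follows from $e=z+Bs$. ∎

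### D. Proof of Theorem 4

**Lower bound.** Use $q$, $v$ and $\kappa$ from Appendix A. Apply no disturbance on $[0,T]$, so that $x(T)=0$ by (2), and move the time origin to that instant. Then apply the pulse of Appendix A with $\tau=T/q$.

By (2), $|x|\le\gamma|v|\varepsilon$ from then on, so (11) holds regardless of how the input is generated. Also by (2), $x(\tau+T)=0$. Hence

$$\kappa\gamma\ge\frac{(q+1)!\,\tau}{(\tau+T)^{q+1}}=\frac{q!\,q^q}{(q+1)^qT^q}\ge\left(\frac q{\mathrm eT}\right)^q.$$

The last step uses $(q+1)^q/q!=\prod_{j=1}^q(1+1/j)^j\le\mathrm e^q$.

This proves the general lower bound. For (9), take $c^\top$ and $v$ equal to the first coordinate vector. Then $q=n-2$ and $\kappa=1$.

**Upper bound for the chain.** The following computation is valid for every $n\ge1$. Let $\lambda=5n/T\ge1$. For (9),

$$b(t)^\top p=\mathrm e^{-\lambda t}Q(\lambda t),\qquad Q(\theta)=\sum_{j=0}^{n-1}p_{n-j}\frac{(-\theta/\lambda)^j}{j!}.$$

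Suppose that $N(p)\le1$. Then $|Q(\theta)|\le\mathrm e^\theta$ for $\theta\ge0$. With the forward difference $\mathsf DQ(\theta)=Q(\theta+1)-Q(\theta)$, this gives

$$|\mathsf D^iQ(0)|\le(1+\mathrm e)^i\le4^i .$$

For $\theta\ge5n$, Newton's interpolation formula yields

$$|Q(\theta)|\le\sum_{i=0}^{n-1}\binom\theta i4^i\le\sum_{i=0}^{n-1}8^i\frac{(\theta/2)^i}{i!}\le8^{n-1}\mathrm e^{\theta/2}.$$

Since $\mathrm e^{5/2}>8$, we have $\mathrm e^{-\theta}|Q(\theta)|\le1/8$ for $\theta\ge5n=\lambda T$. Thus (4) holds.

On polynomials, differentiation equals $\log(1+\mathsf D)$. For $j\ge1$, the coefficient of $\mathsf D^i$ in its $j$th power is bounded in absolute value by the corresponding coefficient of $(\mathsf D/(1-\mathsf D))^j$, which is $\binom{i-1}{j-1}$. Summing over $j$ gives

$$\sum_{j=0}^{n-1}|Q^{(j)}(0)|\le1+\sum_{i=1}^{n-1}2^{i-1}4^i\le8^{n-1}.$$

As $|p_{n-j}|=\lambda^j|Q^{(j)}(0)|$, we obtain $|p|_1\le(8\lambda)^{n-1}$. Therefore

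$$\|d\|_\lambda\le(8\lambda)^{n-1}|d|.$$

The $(n-j)$th coordinate vector has $N$-norm $\sup_{t\ge0}t^j\mathrm e^{-\lambda t}/j!\le\lambda^{-j}\le1$. Hence $|x|\le\|x\|_\lambda$. Estimate (7) now gives (2) with

$$\gamma=\frac8\lambda(8\lambda)^{n-1}=64\left(\frac{40n}T\right)^{n-2}.$$

**Upper bound for a general pair.** After redundant inputs are discarded, linear changes of state and input and a linear feedback transform $(A,B)$ into decoupled integrator chains of lengths at most $\mu$ [26]. These transformations do not depend on $T$. For $T\le1$, apply the preceding design to each chain. The resulting feedback is continuous and static, and its gain in the original coordinates is $O(T^{2-\mu})$. ∎
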